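\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BSDP}{B^{\mathrm{SDP}}}

\title{An Elementary Proof of Global SDP Bounds\\ for Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Soletskyi and Dalrymple: for a wide Xavier initialized ReLU network with $d$ inputs, the semidefinite programming (SDP) bound is almost surely $O(1+\varepsilon)$ on the $l_2$ ball of radius $\varepsilon$ and $O(\varepsilon\sqrt d)$ on the $l_\infty$ ball. We replace the nuclear norm inequalities of the original proof by the Pythagorean theorem, and the Bai--Yin law by Jensen's and Markov's inequalities. The argument takes about a page and applies at every finite width, with exponentially small failure probability.
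\end{abstract}

\section{Introduction}

Certifying that a neural controller or classifier is safe often means bounding its output on a large, high-dimensional set of inputs. Exact maximization is usually out of reach, so verifiers solve a convex relaxation. One family of methods, including linear programming (LP) and $\alpha$-CROWN~\cite{Xu}, relaxes each neuron separately. Another, introduced by Raghunathan, Steinhardt and Liang~\cite{RSL}, couples the neurons through a semidefinite matrix. Random networks separate the two. Proposition~1 of~\cite{RSL} shows this for one hidden layer with random sign weights, and Soletskyi and Dalrymple~\cite[Theorem~2.1]{SD} show that, at any fixed depth, the SDP bound on a Euclidean ball stays bounded as the network widens.

The proof in~\cite{SD}, the only one we know for the multilayer statement, imports two results. The first is a nuclear norm inequality for semidefinite block matrices, which is combined with trace duality to control the correlations between consecutive layers. The second is the Bai--Yin law~\cite{BY} for extreme singular values, which rests on a long moment computation and confines the conclusion to the infinite-width limit. Ueda et al.~\cite{Ueda} later gave a related layerwise trace bound in terms of Frobenius norms of the weights. These norms grow with the width, so their bound does not yield the theorem.

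We show that both imported results can be dropped. We use the observation of~\cite[Section~4.1]{RSL}, developed further by Zhang~\cite{Zhang}, that the quadratic ReLU constraint is a right angle between Gram vectors. Summed over a layer, it makes any estimate of the correlations unnecessary. To bound the weights, we average an exponential over Euclidean balls. This idea comes from the PAC-Bayesian method of Catoni and Giulini~\cite{CG}, and our version is a stripped-down form of Zhivotovskiy's argument~\cite[Section~2.1]{Zh}. Our contribution is the resulting elementary proof and the finite-width statement that comes with it.

\section{Preliminaries}

This section fixes the random model and the relaxation, both as in~\cite{SD}, and states the results. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the norm given by $\langle A,B\rangle=\tr AB^T$.

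\subsection{Setup}

The network has input $x_0\in\R^d$ and $L\geq1$ hidden layers of width $h$:
\begin{equation}
x_l=\max(0,W_lx_{l-1}+b_l),\quad l=1,\dots,L;\qquad f_\theta(x_0)=W_{L+1}x_L+b_{L+1}.
\end{equation}
It is \emph{Xavier initialized} if all parameters are independent and the entries of $W_l$ and $b_l$ are uniform on $[-a^{-1/2},a^{-1/2}]$, where $a$ is the number of columns of $W_l$. The input region is $\|x_0\|_p\leq\varepsilon$ with $\varepsilon>0$ and $p\in\{2,\infty\}$. Its Euclidean radius is
\begin{equation}
r=\varepsilon\quad (p=2),\qquad r=\varepsilon\sqrt d\quad (p=\infty).
\end{equation}
In the \emph{wide limit}, $L$ and $\varepsilon$ are fixed, $d,h\to\infty$, and $d/h$ tends to a positive constant. There is one network for each pair $(d,h)$ considered, and networks of different sizes may depend on each other in any way.

\subsection{SDP bound}

The variable of the relaxation is a matrix $P\succeq0$ standing in for $vv^T$, where $v$ stacks $1,x_0,\dots,x_L$. Its blocks are named after the monomials they replace. We call $P$ \emph{feasible} if $P[1]=1$, if for $l=1,\dots,L$
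\begin{align}
&P[x_l]\geq0,\qquad P[x_l]\geq W_lP[x_{l-1}]+b_l,\\
&\diag P[x_lx_l^T]=\diag\bigl(W_lP[x_{l-1}x_l^T]\bigr)+b_l\odot P[x_l],\label{eq:quad}
\end{align}
where $\odot$ is the entrywise product, and if
\begin{equation}\label{eq:input}
\tr P[x_0x_0^T]\leq\varepsilon^2\quad(p=2),\qquad \diag P[x_0x_0^T]\leq\varepsilon^2\quad(p=\infty).
\end{equation}
Every input in the region gives a feasible matrix $vv^T$, so $f_\theta$ is bounded above on the region by
\begin{equation}
\BSDP=\max_{P\text{ feasible}}\ W_{L+1}P[x_L]+b_{L+1}.
\end{equation}

\subsection{Theoretical results}

The asymptotic part of the following statement is Theorem~2.1 of~\cite{SD}. Its authors expected a finite-width version to hold as well, and~\eqref{eq:main} provides one.

\begin{theorem}\label{thm:sdp}
Let $f_\theta$ be Xavier initialized. For any $d,h,L\geq1$, with probability at least $1-L2^{-h}$,
\begin{equation}\label{eq:main}
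|\BSDP|\leq 6^L\sqrt{1+h/d}\;(1+r)
\end{equation}
for all $\varepsilon>0$ and both values of $p$. In the wide limit, almost surely,
\begin{enumerate}
\item $\BSDP=O(1+\varepsilon)$ for $p=2$;
\item $\BSDP=O(\varepsilon\sqrt d)$ for $p=\infty$.
\end{enumerate}
\end{theorem}

The complete proof is in Section~\ref{app:sdp}. For comparison we also record the companion lower bound~\cite[Theorem~2.2]{SD}, whose proof in Section~\ref{app:lp} uses the same feasible point as the original.

\begin{theorem}\label{thm:lp}
Let $f_\theta$ be Xavier initialized, with one hidden layer and no biases. Compute the pre-activation intervals from the box $[-\varepsilon,\varepsilon]^d$, as in~\cite{SD}. Then the LP and $\alpha$-CROWN bounds are at least $\varepsilon\sqrt{dh}/32$ with probability at least $1-e^{-h/128}$. In the wide limit, both are almost surely $\Omega(\varepsilon d)$.
\end{theorem}

\section{Methods}

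Both steps of the proof of Theorem~\ref{thm:sdp} come from one picture: the ball whose diameter is the segment from $0$ to $z$ lies inside the ball of radius $\|z\|_2$ about the origin.

For the relaxation, we factor $P$ and regard a whole layer as a single vector. Constraint~\eqref{eq:quad} puts the post-activation on the boundary of the small ball, with $z$ the pre-activation. A relaxed ReLU therefore cannot increase length, just like the true one (Lemma~\ref{lem:layer}).

For a random $m\times n$ matrix $A$, we average $\exp(t\,u^TAw)$ over $u$ and $w$ in the unit balls. This average has small expectation because the entries of $A$ are independent. Now let $z$ be the top singular vector on each side. The two small balls carry a fraction $2^{-m-n}$ of the volume, and the mean of $u^TAw$ over them is exactly $\|A\|_2/4$. A large norm would thus make the average large (Lemma~\ref{lem:norm}).

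\section{Discussion}

Table~\ref{tab:compare} lists what each proof of Theorem~\ref{thm:sdp} relies on.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in~\cite{SD} & This proof\\ \hline
Crossing a layer & Block nuclear norm bound, trace duality & Pythagoras\\
Hidden weights & Bai--Yin law & Jensen, Markov\\
Biases, output weights & Concentration of norms & Range of the entries\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs}
\label{tab:compare}
\end{table}

The constant in~\eqref{eq:main} is larger than the limiting constant computed in the appendix of~\cite{SD}. The difference comes only from our rough bounds on the norms of the parameters. Lemma~\ref{lem:layer} gives the same recursion as~\cite[Lemma~B.2]{SD}, so inserting the exact limits of these norms recovers their constant. The normalization is also immaterial: the normalized scheme of Glorot and Bengio~\cite{GB} sets the biases to zero and multiplies each of our $W_l$ by a scalar at most $\sqrt6$, which costs at most a factor $6^{(L+1)/2}$.

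The choice of intervals in Theorem~\ref{thm:lp} does matter when $p=2$. If they are computed from the Euclidean ball itself, both linear bounds are at most $\varepsilon\sqrt h$, as we check at the end of Section~\ref{app:lp}. Theorem~\ref{thm:sdp} involves no such choice.

\section{Conclusion}

The SDP bound of a random network is controlled by the Euclidean radius of the input region because a relaxed ReLU layer does not increase length and a random weight matrix increases it by a bounded factor. Each fact has a proof of a few lines that is valid at finite width.

\begin{thebibliography}{9}

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability} 21(3):1275--1294, 1993.

\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

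\bibitem{GB} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. \emph{AISTATS}, 2010.

\bibitem{RSL} A.~Raghunathan, J.~Steinhardt and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2018. arXiv:1811.01057.

\bibitem{SD} R.~Soletskyi and D.~Dalrymple. Training safe neural networks with global SDP bounds. arXiv:2409.09687, 2024.

\bibitem{Ueda} R.~Ueda, T.~Sato, K.~Kobayashi and K.~Nakata. Interior-point vanishing problem in semidefinite relaxations for neural network verification. arXiv:2506.10269, 2025.

\bibitem{Xu} K.~Xu, H.~Zhang, S.~Wang, Y.~Wang, S.~Jana, X.~Lin and C.-J.~Hsieh. Fast and complete: enabling complete neural network verification with rapid and massively parallel incomplete verifiers. \emph{ICLR}, 2021.

\bibitem{Zhang} R.~Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2020. arXiv:2006.06759.

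\bibitem{Zh} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}

\subsection{SDP bound}\label{app:sdp}

The first lemma holds for arbitrary weights and biases.

\begin{lemma}\label{lem:layer}
For a feasible $P$, let $s_l=\sqrt{\tr P[x_lx_l^T]}$ for $0\leq l\leq L$, and let $s_{L+1}=|W_{L+1}P[x_L]+b_{L+1}|$. Then
\begin{equation}
s_l\leq\|W_l\|_2\,s_{l-1}+\|b_l\|_2,\qquad l=1,\dots,L+1.
\end{equation}
\end{lemma}

\begin{proof}
Write $P=VV^T$ and split $V$ into its first row $e$ and row blocks $V_0,\dots,V_L$. Then $e$ is a unit vector, $P[x_l]=V_le^T$ and $P[x_kx_l^T]=V_kV_l^T$. Put $Z_l=W_lV_{l-1}+b_le$.

Constraint~\eqref{eq:quad} reads $\diag V_lV_l^T=\diag Z_lV_l^T$. Summing its entries gives $\langle Z_l-V_l,V_l\rangle=0$, so by Pythagoras $s_l=\|V_l\|_F\leq\|Z_l\|_F$ for $1\leq l\leq L$. Also $s_{L+1}=|Z_{L+1}e^T|\leq\|Z_{L+1}\|_F$. In both cases the triangle inequality gives $\|Z_l\|_F\leq\|W_l\|_2\,s_{l-1}+\|b_l\|_2$.
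\end{proof}

\begin{lemma}\label{lem:norm}
Let $A\in\R^{m\times n}$ have independent entries uniform on $[-1,1]$, and let $N=m+n$. Then $\|A\|_2\leq4\sqrt N$ with probability at least $1-2^{-N}$.
\end{lemma}

\begin{proof}
Let $u,w$ be independent and uniform in the unit balls of $\R^m,\R^n$. Set $t=3\sqrt N$ and
\begin{equation}
\Phi(A)=\E_{u,w}\exp(t\,u^TAw).
\end{equation}
Each entry satisfies $\E e^{\lambda A_{ij}}=\sum_{k\geq0}\lambda^{2k}/(2k+1)!\leq e^{\lambda^2/6}$, because $(2k+1)!\geq6^kk!$. Integrating over $A$ first and using $\sum_{i,j}u_i^2w_j^2\leq1$, we get $\E\Phi(A)\leq e^{t^2/6}=e^{3N/2}$.

Now fix $A$ and choose unit vectors with $u_*^TAw_*=\|A\|_2$. The balls of radius $1/2$ centered at $u_*/2$ and $w_*/2$ lie in the unit balls, so $(u,w)$ falls in their product with probability $2^{-N}$. Conditionally on this event, $u$ and $w$ are independent with means $u_*/2$ and $w_*/2$. By Jensen's inequality,
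\begin{equation}
\Phi(A)\geq2^{-N}\exp\bigl(t\|A\|_2/4\bigr).
\end{equation}
Hence $\|A\|_2>4\sqrt N$ forces $\Phi(A)>2^{-N}e^{3N}$. By Markov's inequality this has probability at most $2^Ne^{-3N/2}\leq2^{-N}$.
\end{proof}

It remains to combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\kappa=\sqrt{1+h/d}$. Apply Lemma~\ref{lem:norm} to $\sqrt d\,W_1$ and to $\sqrt h\,W_l$ for $2\leq l\leq L$. With probability at least $1-L2^{-h}$,
\begin{equation}
\|W_1\|_2\leq4\kappa,\qquad\|W_l\|_2\leq4\sqrt2<6\quad(2\leq l\leq L).
\end{equation}
The range of the entries alone gives $\|W_{L+1}\|_2\leq1$, $\|b_1\|_2\leq\kappa$, and $\|b_l\|_2\leq1$ for $l\geq2$. Every feasible $P$ has $s_0\leq r$ by~\eqref{eq:input}, so Lemma~\ref{lem:layer} yields
\begin{equation}
1+s_1\leq6\kappa(1+r),\qquad 1+s_l\leq6(1+s_{l-1})\quad(2\leq l\leq L),\qquad s_{L+1}\leq1+s_L.
\end{equation}
Thus $s_{L+1}\leq6^L\kappa(1+r)$, which proves~\eqref{eq:main}.

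In the wide limit $\kappa$ is bounded and $d\leq Ch$ for some constant $C$. The failure probabilities sum to at most $\sum_h ChL2^{-h}<\infty$, so by Borel--Cantelli, almost surely~\eqref{eq:main} holds for all but finitely many $(d,h)$. This gives the first claim. It gives the second because $1+\varepsilon\sqrt d\leq2\varepsilon\sqrt d$ once $d\geq\varepsilon^{-2}$.
\end{proof}

\subsection{LP and \texorpdfstring{$\alpha$}{alpha}-CROWN bound}\label{app:lp}

Let $y=W_1x_0$. On the box, $y^j$ ranges over $[-c_j,c_j]$, where $c_j=\varepsilon\sum_i|W_1^{ji}|$. The LP maximizes $W_2x_1$ over $x_0$ in the box and $x_1$ satisfying
\begin{equation}
\max(0,y^j)\leq x_1^j\leq(y^j+c_j)/2,\qquad j=1,\dots,h.
\end{equation}
The $\alpha$-CROWN bound uses $\|x_0\|_p\leq\varepsilon$, replaces $\max(0,y^j)$ by $\alpha^jy^j$, and minimizes the resulting maximum over $\alpha\in[0,1]^h$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
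The point $x_0=0$, $x_1^j=\frac12c_j\mathbf 1[W_2^j>0]$ is feasible for all these problems. Its objective value is
\begin{equation}
\frac{\varepsilon\sqrt{dh}}{2}\cdot\frac1h\sum_{j=1}^hY_j,\qquad Y_j=\sqrt h\max(0,W_2^j)\cdot\frac1{\sqrt d}\sum_i|W_1^{ji}|.
\end{equation}
The $Y_j$ are independent, lie in $[0,1]$, and have mean $\frac14\cdot\frac12=\frac18$. By Hoeffding's inequality, their average is below $\frac1{16}$ with probability at most $e^{-2h/16^2}=e^{-h/128}$. Borel--Cantelli applies as before.
\end{proof}

Finally, suppose $p=2$ and the intervals are computed from the Euclidean ball, so that $c_j=\varepsilon\bigl(\sum_i(W_1^{ji})^2\bigr)^{1/2}\leq\varepsilon$. The LP constraints, and also the $\alpha$-CROWN constraints with $\alpha=0$, then imply $0\leq x_1^j\leq c_j$. Both bounds are therefore at most $\varepsilon\sum_j|W_2^j|\leq\varepsilon\sqrt h$.

\end{document}
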